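# Stochastic Stein Variational Gradient Descent: large deviations for narrow and rough kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic Stein variational gradient descent (SVGD) is a reversible system of $N$ particles whose noise is correlated through a kernel. Nüsken and Renger formally derived its large deviations for a fixed kernel and argued that kernels with large Stein-Fisher information should be preferred. This advice points towards narrow and rough kernels, and we determine what happens there. On $\mathbb R^d$, $d\ge2$, with independent initial positions, we prove a sample-path large-deviation principle with matching bounds for kernel widths that vanish at an arbitrary rate. The induced geometry has mobility $a\rho+b\rho^2$, where $a=\lim k_N(0)/N$ and $b=\lim\int k_N$. It passes from the local Stein geometry to the Wasserstein geometry at width $N^{-1/d}$, where each particle has only order one neighbours. From that width on, the kernelised Stein discrepancy no longer gives the long-time rate. We also prove the full large-deviation principle for fixed non-differentiable kernels, including the Laplace kernel. In all these cases we establish the energy-dissipation form of the rate functional without assuming a chain rule.

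## 1 Introduction

Many sampling methods approximate a target measure
$$\pi=\tfrac1Z e^{-V}\,\mathrm dx$$
on $\mathbb R^d$ by the empirical measure $\rho^N_t=\frac1N\sum_i\delta_{X^i_t}$ of a particle system. Independent Langevin diffusions are the standard example from Markov chain Monte Carlo. Their large deviations single out the Wasserstein gradient flow of $\mathrm{KL}(\rho):=\mathrm{KL}(\rho|\pi)$. SVGD [LW] comes from variational inference and is tied to a different, kernel-dependent geometry. We show that these two geometries are the ends of a single family, produced by one particle system as the kernel width varies.

### 1.1 Stochastic Stein variational gradient descent

For a positive definite kernel $k_N(x-y)$, the stochastic variant of SVGD [GR, DNS] is
$$
\mathrm dX^i_t=-\frac1N\sum_jk_N(X^i_t-X^j_t)\nabla V(X^j_t)\,\mathrm dt-\frac1N\sum_{j\ne i}\nabla k_N(X^i_t-X^j_t)\,\mathrm dt+\sum_j\sqrt{2\mathcal K(\bar X_t)}_{ij}\,\mathrm dW^j_t,\tag{1}
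$$
where $\mathcal K_{ij}(\bar x)=\frac1Nk_N(x_i-x_j)I_{d\times d}$. It is reversible for $\bar\pi=\pi^{\otimes N}$, whatever the kernel.

For a kernel independent of $N$, Nüsken and Renger [NR] found the rate functional of $\rho^N$ by a formal tilting argument. They identified its long-time limit with a quarter of the Stein-Fisher information, that is, of the squared kernelised Stein discrepancy. On this basis they favour kernels with a large reproducing kernel Hilbert space. One obtains such kernels by reducing the width or the smoothness, and both choices lead outside classical mean field theory.

### 1.2 From the Stein geometry to the Wasserstein geometry

We fix a profile $\kappa$ with $\int\kappa=1$ and set
$$k_N=b_Nh_N^{-d}\kappa(\cdot/h_N),\qquad a_N=\frac{k_N(0)}N,\qquad\text{so that}\qquad \frac{a_N}{b_N}=\frac{\kappa(0)}{Nh_N^d}.$$
The factor $b_N>0$ only fixes the unit of time, so we may always arrange that $a_N+b_N$ is of order one.

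**Informal Result 1.1.** *If $(a_N,b_N)\to(a,b)$, the large deviations of (1) are those of the gradient flow of $\mathrm{KL}$ with the following Onsager operator.*

| Width | $\mathbb K_\rho\varphi$ | Geometry |
|---|---|---|
| fixed, smooth or rough kernel $k$ | $-\nabla\cdot(\rho\,k*(\rho\nabla\varphi))$ | Stein |
| $N^{-1/d}\ll h_N\ll1$ | $-\nabla\cdot(b\rho^2\nabla\varphi)$ | local Stein |
| $h_N\asymp N^{-1/d}$ | $-\nabla\cdot((a\rho+b\rho^2)\nabla\varphi)$ | mixed |
| $h_N\ll N^{-1/d}$ | $-\nabla\cdot(a\rho\nabla\varphi)$ | Wasserstein |

Theorems 4.1 and 5.1 give the precise statement. Two ideas carry the proof.

At the critical width the limit is hydrodynamic. The matrix $\mathcal K$ degenerates as particles approach each other, and the entropy does not control the number of close pairs. We handle both problems by applying Stein's identity on configuration space to a specially chosen vector field (Proposition 4.3). This gives a quantitative replacement lemma, uniform in the width, without one-block or two-block estimates.

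For a fixed rough kernel, velocity fields of finite cost need not be Lipschitz or have bounded divergence. We show that finite Stein-Fisher information makes their pointwise Lipschitz constant integrable against $\rho$ (Lemma 3.4). This suffices to approximate every path of finite cost by paths that tilting can reach.

### 1.3 Speed of convergence and kernel choice

**Informal Result 1.2.** *Let $h_N\to0$. When $N$ and then $T$ are large, the probability that the ergodic average lies near $\nu$ behaves like*
$$\exp\Big(-\frac T4\Big[k_N(0)\int\Big|\nabla\log\frac\nu\pi\Big|^2\nu\,\mathrm dx+N\Big(\int k_N\Big)\int\Big|\nabla\log\frac\nu\pi\Big|^2\nu^2\,\mathrm dx\Big]\Big).$$

The kernelised Stein discrepancy accounts only for the second term. See Theorem 6.1.

#### Previous work

The closest work is [NR]. The Stein geometry is developed in [DNS]. A local limit of deterministic SVGD with shrinking kernels was conjectured in [LLN]. The passage from the nonlocal to the local PDE is proved in [CSW], which leaves the joint particle limit open. Finite-particle rates for deterministic SVGD appear in [BBG], and Riesz kernels are studied in [CCCF, TdH]. These works on deterministic SVGD do not address large deviations.

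Large deviations for weakly interacting diffusions with independent noises go back to [DG]. Those for smooth stochastic flows are treated in [BDM], and we include fixed smooth kernels only for completeness. Brownian particles with correlated noise are studied formally in [DV].

The scheme of superexponential replacement and tilting is from [KOV]. Obtaining a matching lower bound from uniqueness for the controlled equation follows [FG]; Appendix A adapts their renormalisation and the $L^1$-contraction method of [O]. Large deviations around the porous medium equation were obtained for lattice systems in [GH], from which we also take the idea of deducing the chain rule from time reversal. The use of maximal functions along trajectories comes from [CDL, CC], and Lemma 3.4 is related to the capacitary differentiability theory of [BZ]. The last step of Proposition 3.5 is a modulated energy argument in the spirit of [S].

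#### Contributions and outline

- We prove the large-deviation principle for (1) at all vanishing widths, including the critical one, and for fixed rough kernels.
- We identify the gradient flow structure induced in each regime.
- We compute the long-time rate at vanishing width.

Section 2 contains the assumptions. Section 3 introduces the limiting geometries and studies their controlled equations. Section 4 proves the large-deviation principle. Sections 5 and 6 draw the consequences, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Notation and general assumptions

Throughout, $d\ge2$, $\langle z\rangle=(1+|z|^2)^{1/2}$ and $\langle f,\nu\rangle=\int f\,\mathrm d\nu$. The space $\mathcal P(\mathbb R^d)$ carries the narrow topology, and $\mathcal C=C([0,T];\mathcal P(\mathbb R^d))$. We fix a mollifier $\eta=\eta'*\eta'$, where $\eta'$ is a smooth even probability density supported in $B(0,\frac12)$, and write $\eta_\varepsilon=\varepsilon^{-d}\eta(\cdot/\varepsilon)$ for $\varepsilon\le1$. Constants $c,C$ do not depend on $N$ or $\varepsilon$.

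**Assumption 1.** The potential $V$ is smooth with bounded Hessian, and $\int e^{-V/2}\mathrm dx<\infty$. The initial positions are independent with law $\mu\le C_0\pi$.

We have $V\le V(x)+C$ on half of the unit ball around $x$, so $V$ tends to infinity. We normalise $V\ge0$, and then $|\nabla V|^2\le CV$.

### 2.2 Assumptions on kernels

**Assumption 2.** The profile $\kappa$ is positive, even, continuous, and smooth away from $0$, with $\int\kappa=1$ and $\hat\kappa>0$. Both $\kappa$ and $\nabla\kappa$ decay faster than any power. For some $\alpha>0$,
$$|\nabla\kappa(z)|\le C|z|^{(\alpha\wedge1)-1},\qquad \hat\kappa(\xi)+\frac{|\xi|^2|\nabla\hat\kappa(\xi)|^2}{\hat\kappa(\xi)}\le C\langle\xi\rangle^{-d-\alpha}.\tag{2}$$

**Assumption 3.** One of the following holds.

- **(L)** *Local regime:* $h_N\to0$ and $(a_N,b_N)\to(a,b)\in[0,\infty)^2\setminus\{(0,0)\}$.
- **(F)** *Fixed kernel:* $k_N=k:=\kappa$, and either $\alpha>2$ (*smooth case*), or $\alpha<2$ and $\hat\kappa\ge c\langle\xi\rangle^{-d-\alpha}$ (*rough case*).

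Up to normalisation, both regimes include all the kernels $\exp(-|z|^p/h^p)$, $p\in(0,2]$, considered in [NR]. For $p=2$ any $\alpha>2$ works. For $p<2$ take $\alpha=p$: the isotropic stable densities satisfy $q_d\asymp\langle\xi\rangle^{-d-p}$ [BG], and $\nabla q_d(\xi)$ is a constant multiple of $\xi\,q_{d+2}(|\xi|)$. The Matérn kernels $\hat\kappa=\langle\xi\rangle^{-d-\alpha}$ are included too, except for $\alpha=2$ in (F).

We write $\mathcal G_r$ for the Bessel kernel, $\hat{\mathcal G}_r=\langle\xi\rangle^{-r}$. It is positive and behaves at infinity like a power times $e^{-|z|}$, which also bounds its gradient there. It is bounded if $r>d$. If $0<r<d$, then near the origin $\mathcal G_r\asymp|z|^{r-d}$ and $|\nabla\mathcal G_r|\le C|z|^{r-d-1}$ [AH, §1.2].

### 2.3 Reproducing kernels and the Dirichlet form

The reproducing kernel Hilbert space $\mathcal H_{k_N}$ has squared norm $(2\pi)^{-d}\int|\hat w|^2/\hat k_N$. On the set $\Omega_N$ of configurations of distinct points, $\mathcal K$ is smooth and positive definite. Hence (1) has a unique solution until it leaves $\Omega_N$. This solution is the symmetric diffusion associated with the closure of
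$$\mathcal E(\Phi)=\int\nabla\Phi\cdot\mathcal K\nabla\Phi\,\mathrm d\bar\pi,\qquad\Phi\in C_c^\infty(\Omega_N).$$

For fixed $N$, a cut-off of $\{|x_i-x_j|<r\}$ has energy $O(r^{d-2+(\alpha\wedge1)})$, and a cut-off of $\{|\bar x|>R\}$ has energy $O(R^{-2})$. So the constant $1$ is a pointwise limit of test functions with vanishing energy. This implies recurrence and hence conservativeness [FOT, §1.6]. The solution is therefore global for almost every starting point, and reversible for $\bar\pi$.

Call a continuous function $U$ on $\Omega_N$ *admissible* if
$$N\int U\Phi^2\,\mathrm d\bar\pi\le\mathcal E(\Phi)\qquad\text{for all }\Phi\in C_c^\infty(\Omega_N).$$
Admissibility is preserved by taking convex combinations and by decreasing $U$.

**Lemma 2.1.**

(a) *If $U(t,\bar x)$ is bounded, continuous, and admissible for each $t$, then $\mathbb E\exp\big(N\int_{t_0}^{t_1}U(t,\bar X_t)\,\mathrm dt\big)\le C_0^N$.*

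(b) *Let $w_{\bar x}\in\mathcal H_{k_N}^d$ depend continuously on $\bar x$. Suppose that $Y_i(\bar x)=w_{\bar x}(x_i)$ has continuous distributional divergence in $x_i$ on $\Omega_N$. Then the following function is admissible:*
$$\frac1N\sum_i\big(\nabla_{x_i}\cdot Y_i-\nabla V(x_i)\cdot Y_i\big)-\|w_{\bar x}\|^2.$$

*Proof.* (a) The Feynman–Kac semigroup with potential $NU(t,\cdot)$ is a contraction on $L^2(\bar\pi)$. Approximate $U$ by functions piecewise constant in time, and use the Markov property and $\mu^{\otimes N}\le C_0^N\bar\pi$.

(b) By integration by parts and the reproducing property, the integral of the sum over $i$ against $\Phi^2\bar\pi$ equals
$$-2\int\Phi\,\Big\langle w_{\bar x},\sum_ik_N(\cdot-x_i)\nabla_{x_i}\Phi\Big\rangle\,\mathrm d\bar\pi\le N\int\|w_{\bar x}\|^2\Phi^2\,\mathrm d\bar\pi+\mathcal E(\Phi).\qquad\square$$

For a smooth vector field $F$, define
$$Q_N(\nu)=\iint k_N(x-y)\,\nu(\mathrm dx)\nu(\mathrm dy),\qquad\Gamma_N(\nu,F)=\iint k_N(x-y)F(x)\cdot F(y)\,\nu(\mathrm dx)\nu(\mathrm dy),$$
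$$D_N(\nu,F)=a_N\langle\nabla\cdot F,\nu\rangle-\iint\Big[k_N(x-y)\nabla V(y)\cdot F(x)+\tfrac12\nabla k_N(x-y)\cdot\big(F(x)-F(y)\big)\Big]\nu(\mathrm dx)\nu(\mathrm dy).$$
The last term in the bracket extends continuously by zero to the diagonal. By Itô's formula,
$$M^\varphi_t=\langle\varphi_t,\rho^N_t\rangle-\langle\varphi_0,\rho^N_0\rangle-\int_0^t\big[\langle\partial_r\varphi_r,\rho_r^N\rangle+D_N(\rho^N_r,\nabla\varphi_r)\big]\mathrm dr\tag{3}$$
is a local martingale with quadratic variation $\frac2N\int_0^t\Gamma_N(\rho_r^N,\nabla\varphi_r)\,\mathrm dr$.

## 3 The limiting PDEs as gradient flows

### 3.1 Onsager operators, Fisher information and duality

In regime (L), put
$$m(r)=ar+br^2,\qquad\sigma=\sqrt m,\qquad P(r)=ar+\tfrac b2r^2.$$
Each geometry is described by a Hilbert space $\mathsf H$, an operator $\mathcal T_\nu$ and a score $Z_\nu$:
$$
\begin{aligned}
\text{(F)}\quad&\mathsf H=\mathcal H_k^d,&&\mathcal T_\nu F=k*(\nu F),&&Z_\nu=k*(\nabla\nu+\nu\nabla V),\\
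\text{(L)}\quad&\mathsf H=L^2(\mathbb R^d)^d,&&\mathcal T_\nu F=\sigma(\nu)F,&&Z_\nu=\sigma(\nu)\nabla\log(\nu/\pi).
\end{aligned}
$$
In (F), $Z_\nu$ is a priori a distribution. In (L), it is defined when $\nu$ has a density in $W^{1,1}_{\rm loc}$ with $m(\nu)\in L^1$, and it is zero on $\{\nu=0\}$.

The cotangent norm of $\varphi$ is $\|\mathcal T_\nu\nabla\varphi\|_{\mathsf H}$, which gives the operators in Informal Result 1.1. The *Fisher information* is
$$I(\nu)=\|Z_\nu\|_{\mathsf H}^2,$$
with value $\infty$ unless $Z_\nu\in\mathsf H$. In (F) this is the Stein-Fisher information.

In (F), let $\Gamma=\Gamma_N$, and let $D$ be $D_N$ without its first term. For $F\in C_c^\infty$, both are bounded and continuous in $\nu$. In (L), if $b=0$ or $\nu\in L^2$, let
$$D(\nu,F)=\int\big(P(\nu)\nabla\cdot F-m(\nu)\nabla V\cdot F\big),\qquad\Gamma(\nu,F)=\int m(\nu)|F|^2.$$

**Lemma 3.1.**

(a) *If $I(\nu)<\infty$, then $D(\nu,F)=-\langle Z_\nu,\mathcal T_\nu F\rangle$ and $\Gamma(\nu,F)=\|\mathcal T_\nu F\|^2$ for $F\in C_c^\infty$.*

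(b) *Let $\rho\in\mathcal C$, with $\rho\in L^2_{t,x}$ if we are in (L) with $b>0$. Then $\frac14\int_0^TI(\rho_t)\,\mathrm dt$ is the supremum over $F\in C_c^\infty([0,T]\times\mathbb R^d)^d$ of*
$$\int_0^T(D-\Gamma)(\rho_t,F_t)\,\mathrm dt\ \ \text{in (L)},\qquad\int_0^T\big[\langle\nabla\cdot w_t-\nabla V\cdot w_t,\rho_t\rangle-\|w_t\|^2\big]\mathrm dt,\quad w_t=k*F_t,\ \ \text{in (F)}.$$

(c) *In (L), if $I(\nu)<\infty$, then*
$$\int m(\nu)(1+|\nabla V|^2)+\int\Big(\frac a\nu+b\Big)|\nabla\nu|^2+\frac1\varepsilon\|\sigma(\nu)-\sigma(\eta_\varepsilon*\nu)\|_2^2\le C(1+I(\nu)).\tag{4}$$

*Proof.* (a) In (L), use $\sigma(\nu)Z_\nu=\nabla P(\nu)+m(\nu)\nabla V$. In (F), $\nabla k*\nu=Z_\nu-k*(\nu\nabla V)$ is continuous, so it is the locally uniform limit of $\nabla(k*\eta_\varepsilon)*\nu$. Symmetrise $\int F\cdot\nabla(k*\eta_\varepsilon)*\nu\,\mathrm d\nu$ and use dominated convergence, noting that $|z||\nabla(k*\eta_\varepsilon)(z)|\le C$.

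(b) In (F), the linear term is minus the distributional pairing of $F_t$ with $Z_{\rho_t}$. The fields $k*F$ are dense in $L^2(0,T;\mathsf H)$, so the claim follows from the Riesz theorem.

In (L), one inequality follows from (a). Conversely, if the supremum is finite, the Riesz theorem gives $\nabla P(\rho)=m(\rho)(Y-\nabla V)$ with $\frac14\iint m(\rho)|Y|^2$ equal to the supremum. If $b=0$, then $\nabla\rho_t$ is a measure, so $\rho_t$ has a density. Thus $P(\rho_t)\in W^{1,1}_{\rm loc}$ for almost every $t$ in all cases. The chain rule for $P^{-1}(\cdot+\delta)$ with $\delta\to0$ gives $\nabla\rho=\rho(Y-\nabla V)$, so $Z_\rho=\sigma(\rho)Y$.

(c) Test $\sigma Z=\nabla P+m\nabla V$ against $\chi_R^2\nabla V$, where $\chi_R=\chi(\cdot/R)$ is a cut-off. The divergence of this field is bounded uniformly in $R\ge1$, so $\int m|\nabla V|^2\le I+C\int m$. Hence
$$\int(a/\nu+b)|\nabla\nu|^2=\|Z-\sigma\nabla V\|_2^2\le C\Big(I+\int m\Big).$$
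Nash's inequality $\|\nu\|_2^2\le\delta\|\nabla\nu\|_2^2+C_\delta$ absorbs $\int m$. For the last term in (4), use
$$|\sigma(r)-\sigma(r')|^2\le a|r-r'|+b|r-r'|^2\tag{5}$$
and $\|\nu-\eta_\varepsilon*\nu\|_q\le\varepsilon\|\nabla\nu\|_q$ for $q=1,2$. $\square$

**Definition 3.2.** A path $\rho\in\mathcal C$ is a *solution with control* $u\in L^2(0,T;\mathsf H)$ if $\int_0^TI(\rho_t)\,\mathrm dt<\infty$ and, for all $\varphi\in C_c^\infty([0,T]\times\mathbb R^d)$,
$$\langle\varphi_T,\rho_T\rangle-\langle\varphi_0,\rho_0\rangle-\int_0^T\langle\partial_t\varphi_t,\rho_t\rangle\,\mathrm dt=\int_0^T\langle u_t-Z_{\rho_t},\mathcal T_{\rho_t}\nabla\varphi_t\rangle\,\mathrm dt.\tag{6}$$
We set $\mathcal I_{[0,T]}(\rho)=\frac14\min_u\int_0^T\|u_t\|^2\mathrm dt$, with value $\infty$ if $\rho$ is not a solution for any control.

In the notation of [NR], this functional is $\frac14\int_0^T\|\partial_t\rho+\mathbb K_\rho\frac{\delta\mathrm{KL}}{\delta\rho}\|^2_{T_\rho M}\,\mathrm dt$.

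### 3.2 The controlled equations

In regime (L), equation (6) reads $\partial_t\rho=\Delta P(\rho)+\nabla\cdot(m(\rho)\nabla V-\sigma(\rho)u)$.

**Proposition 3.3 (Uniqueness).** *In (L), there is at most one solution with a given control and a given absolutely continuous initial datum.*

The proof is in Appendix A.

For the rest of this section we work in (F) and put $s=(d+\alpha)/2>1$. Then $\mathcal H_k\subset H^s\subset C_b$, with $\mathcal H_k=H^s$ in the rough case. Define
$$\ell_v(x)=\sup_{y\ne x}\frac{|v(y)-v(x)|}{|y-x|}.$$

**Lemma 3.4.** *For $v\in H^s$ and $\nu\in\mathcal P(\mathbb R^d)$, we have $\int\ell_v\,\mathrm d\nu\le C\|v\|_{H^s}(1+\|\nu\|_{H^{1-s}})$.*

*Proof.* The smooth case follows from $H^s\subset C_b^1$. In the rough case, $d/2<s<d$. Write $v=\mathcal G_s*f$ with $f\in L^2$, and let $E=\mathcal G_{s-1}(\cdot/4)$. The Bessel asymptotics give
$$|z|^{-1}\mathcal G_s(z)+\sup_{|z'-z|\le|z|/2}|\nabla\mathcal G_s(z')|\le CE(z).$$
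For $r=|x-y|\le1$, split the convolution at $|z-x|=2r$ to obtain
$$|v(x)-v(y)|\le Cr\,(E*|f|)(x)+\int_{B(x,2r)}\mathcal G_s(y-z)|f(z)|\,\mathrm dz.$$

Fix $q\in(d/s,2)$ and let $f^*=(\mathcal M|f|^q)^{1/q}$, where $\mathcal M$ is the Hardy–Littlewood maximal operator. By Hölder's inequality, the last integral is at most
$$Cr^s\inf_{B(x,r)}f^*\le Cr\,(E*f^*)(x),$$
because $\int_{B(0,r)}E\ge cr^{s-1}$. Hence $\ell_v\le CE*f^*+2\|v\|_\infty$ everywhere. Finally,
$$\int E*f^*\,\mathrm d\nu\le\|f^*\|_2\|E*\nu\|_2\le C\|f\|_2\|\nu\|_{H^{1-s}},$$
since $q<2$. $\square$

**Proposition 3.5 (Approximation).** *In (F), let $\rho$ be a solution with control $u$ and $\mathrm{KL}(\rho_0|\mu)<\infty$. There are solutions $\rho^n$ with controls $u^n$ such that*
$$\rho^n\to\rho\ \text{ in }\mathcal C,\qquad u^n\to u\ \text{ in }L^2(0,T;\mathsf H),\qquad\mathrm{KL}(\rho^n_0|\mu)\to\mathrm{KL}(\rho_0|\mu),$$
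*and $\rho^n$ is the only solution with control $u^n$ and initial datum $\rho_0^n$.*

*Proof.* The path solves $\partial_t\rho+\nabla\cdot(\rho v)=0$ with $v=u-Z_\rho\in L^2(0,T;\mathsf H)$. Since $\iint|v|^2\mathrm d\rho\,\mathrm dt<\infty$, the superposition principle [AGS, Theorem 8.2.1] gives a probability measure $\Theta$ on integral curves $\gamma$ of $v$ with marginals $\rho_t$.

These curves move by at most $\int_0^T\|v_t\|_\infty\mathrm dt$, and $\langle V,\rho_0\rangle<\infty$ by the entropy inequality. So $\sup_t|\nabla V(\gamma_t)|$ is $\Theta$-integrable, and $k*(\rho_t\nabla V)$ is bounded in $\mathsf H$. In the rough case it follows that $\nabla\rho\in L^2_tH^{-s}$, and therefore
$$\rho\in L^2(0,T;H^{1-s}).\tag{7}$$
In the smooth case (7) holds because $s-1>d/2$. By Lemma 3.4, $\int_0^T\ell_{v_t}(\gamma_t)\,\mathrm dt<\infty$ for $\Theta$-almost every curve.

*Step 1: discarding curves.* The sets
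$$A_n=\Big\{\gamma:\ |\gamma_0|\le n,\ \ \rho_0(\gamma_0)\le n,\ \ \int_0^T\ell_{v_t}(\gamma_t)\,\mathrm dt\le n\Big\}$$
increase to a set of full measure. Let $\rho^n_t$ be the marginals of $\Theta(\cdot|A_n)$. Then $\rho^n\to\rho$ in $\mathcal C$, and the initial entropies converge by dominated convergence.

The discarded measures $r^n_t=\rho_t-\Theta(A_n)\rho_t^n$ decrease to zero, and
$$\|Z_{r^n_t}\|\le C\|\mathcal G_{s-1}*r^n_t\|_2+C\langle|\nabla V|,r^n_t\rangle.$$
Since $\mathcal G_{s-1}\ge0$, dominated convergence and (7) show that the right-hand side tends to zero in $L^2(0,T)$. By linearity, $Z_{\rho^n}\to Z_\rho$ in $L^2(0,T;\mathsf H)$.

*Step 2: smoothing the velocity.* Fix $n$. Let $X^\varepsilon$ be the flow of $v^\varepsilon=\eta_\varepsilon*v$, and set $\rho^{n,\varepsilon}_t=(X_t^\varepsilon)_\#\rho_0^n$. For every $y$,
$$|v^\varepsilon_t(y)-v_t(\gamma_t)|\le\ell_{v_t}(\gamma_t)(|y-\gamma_t|+\varepsilon),\qquad|\nabla v^\varepsilon_t(y)|\le\frac C\varepsilon\ell_{v_t}(\gamma_t)(|y-\gamma_t|+\varepsilon).$$
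For $\gamma\in A_n$, the first bound and Gronwall's lemma give $|X_t^\varepsilon(\gamma_0)-\gamma_t|+\varepsilon\le\varepsilon e^n$. The second then gives $\det\nabla X_t^\varepsilon(\gamma_0)\ge\exp(-Cne^n)$.

Thus $\rho^{n,\varepsilon}\to\rho^n$ in $\mathcal C$, with densities and supports bounded uniformly in $\varepsilon$ and $t$. By Rellich's theorem the convergence also holds in $L^2(0,T;H^{1-s})$. The controls $u^{n,\varepsilon}=v^\varepsilon+Z_{\rho^{n,\varepsilon}}$ therefore converge to $v+Z_{\rho^n}$. A diagonal sequence has the three required convergence properties.

*Step 3: uniqueness.* Let $\rho'$ be another solution with control $u^{n,\varepsilon}$ and initial datum $\rho^n_0$. The first two paragraphs apply to $\rho'$, so it satisfies (7) and has uniformly bounded support. We may therefore replace $\nabla V$ by a field $Y\in C_c^\infty$.

In the smooth case, both paths solve a mean field continuity equation with bounded Lipschitz interaction and an external field in $L^2_tC^1_b$. Dobrushin's estimate [D] shows that they coincide.

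In the rough case, $f=\rho'-\rho^{n,\varepsilon}$ lies in $L^2_tH^{1-s}$ and satisfies
$$\partial_tf=-\nabla\cdot(fv^\varepsilon)+\nabla\cdot\big(\rho'\,[\nabla k*f+k*(fY)]\big)\in L^2_tH^{-1-s}.$$
These regularities allow us to test with $k*f$, which gives
$$\frac12\frac{\mathrm d}{\mathrm dt}\langle k*f,f\rangle\le\langle v^\varepsilon\cdot\nabla k*f,f\rangle+\frac14\|k*(fY)\|_\infty^2.$$
The last term is at most $C\|f\|_{H^{-s}}^2$. After symmetrisation in Fourier variables, the first is at most
$$C\iint|\hat v^\varepsilon(\zeta-\xi)|\,|\xi\hat k(\xi)-\zeta\hat k(\zeta)|\,|\hat f(\xi)||\hat f(\zeta)|\,\mathrm d\xi\,\mathrm d\zeta.$$
By (2), $|\nabla(\xi\hat k)|\le C\langle\xi\rangle^{-2s}$. Peetre's inequality then bounds the middle factor by $C\langle\xi-\zeta\rangle^{1+2s}\langle\xi\rangle^{-s}\langle\zeta\rangle^{-s}$. By Young's inequality the integral is at most $C_\varepsilon\|v_t\|\|f\|^2_{H^{-s}}$. Since $\langle k*f,f\rangle\asymp\|f\|_{H^{-s}}^2$, Gronwall's lemma yields $f=0$. $\square$

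## 4 Large deviations in the many-particle limit

**Theorem 4.1 (Large-deviation principle).** *Under Assumptions 1–3, the functional*
$$\mathcal J(\rho)=\mathrm{KL}(\rho_0|\mu)+\mathcal I_{[0,T]}(\rho)$$
*has compact sublevel sets in $\mathcal C$. For every Borel set $A\subset\mathcal C$,*
$$-\inf_{A^\circ}\mathcal J\le\liminf_{N\to\infty}\frac1N\log\mathbb P(\rho^N\in A)\le\limsup_{N\to\infty}\frac1N\log\mathbb P(\rho^N\in A)\le-\inf_{\bar A}\mathcal J.$$

By Proposition 3.3, $\mathcal J$ has exactly one zero in regime (L). This gives the following consequence.

**Corollary 4.2 (Hydrodynamic limit).** *In (L), the equation*
$$\partial_t\rho=\nabla\cdot\big((a\rho+b\rho^2)\nabla\log(\rho/\pi)\big),\qquad\rho_0=\mu,\tag{8}$$
*has a unique solution in the sense of Definition 3.2. The probability that $\rho^N$ lies outside a given neighbourhood of it decays exponentially in $N$.*

We first prove the replacement estimate, then exponential tightness, and then the two bounds.

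### 4.1 Replacement through Stein's identity

For a profile $G$, write $G_N=b_Nh_N^{-d}G(\cdot/h_N)$. If $|G|\le C\langle z\rangle^{-d-1}$, then
$$\iint|G_N(x-x'-y)|\,\nu(\mathrm dx)\nu(\mathrm dx')\le CQ_N(\nu)\qquad\text{for all }y\in\mathbb R^d.\tag{9}$$
To see this, partition $\mathbb R^d$ into cubes $\Delta$ of side $h_N$. Young's inequality for sequences bounds the left side by $Cb_Nh_N^{-d}\sum_\Delta\nu(\Delta)^2$. This is at most $CQ_N(\nu)$ because $\kappa$ is bounded below on $[-1,1]^d$.

In particular, for $F\in C_c^\infty$,
$$|D_N(\nu,F)|+\Gamma_N(\nu,F)\le C_F(1+Q_N),\qquad D_N(\nu,\nabla V)\le-\Gamma_N(\nu,\nabla V)+C(1+Q_N).\tag{10}$$

**Proposition 4.3.** *Let $G$ be $\kappa$ or one of the functions $z_l\partial_{l'}\kappa$. Let $\psi\in C_c([0,T]\times\mathbb R^d)$ or $\psi\equiv1$, and put*
$$R=\frac1{N^2}\sum_{i\ne j}(G_N-G_N*\eta_\varepsilon)(x_i-x_j)\,\psi(t,x_j).$$
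*Then $\lambda R-C(|\lambda|\varepsilon+\lambda^2\varepsilon^2)Q_N(\rho^N)$ is admissible for all $\lambda\in\mathbb R$, with $C$ independent of $\lambda,\varepsilon,t,N$.*

*Proof.* Define
$$A(z)=\int_0^1\!\!\int y\,\eta_\varepsilon(y)\,G_N(z-\theta y)\,\mathrm dy\,\mathrm d\theta.$$
This field is continuous and odd, and
$$\nabla\cdot A=G_N-G_N*\eta_\varepsilon,\qquad|\hat A|\le\varepsilon|\hat G_N|.$$
Apply Lemma 2.1(b) to $w_{\bar x}=\frac\lambda N\sum_j\psi(t,x_j)A(\cdot-x_j)$. Since $A(0)=0$, the term $j=i$ does not contribute to $w_{\bar x}(x_i)$. The divergence term is therefore exactly $\lambda R$.

The potential term is $-\lambda N^{-2}\sum_{i\ne j}\nabla V(x_i)\cdot A(x_i-x_j)\psi(t,x_j)$. If $\psi$ has compact support, then $|\nabla V(x_i)\psi(t,x_j)|\le C\langle x_i-x_j\rangle$. If $\psi\equiv1$, the oddness of $A$ lets us replace $\nabla V(x_i)$ by $\frac12(\nabla V(x_i)-\nabla V(x_j))$, which obeys the same bound. By (9) for the profile $\langle z\rangle|G|$, this term has modulus at most $C|\lambda|\varepsilon Q_N$.

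Finally, $|\hat G|\le\hat\kappa+|\xi||\nabla\hat\kappa|$, so (2) gives
$$\|w_{\bar x}\|^2\le C\lambda^2\varepsilon^2\int b_N\langle h_N\xi\rangle^{-d-\alpha}\,|\widehat{\psi\rho^N}(\xi)|^2\,\mathrm d\xi\le C\lambda^2\varepsilon^2Q_N.$$
The last step is (9) for the bounded profile $\mathcal G_{d+\alpha}$. $\square$

Call random variables $Y_{N,\varepsilon}$ *negligible* if, for every $\delta>0$,
$$\lim_{\varepsilon\to0}\limsup_{N\to\infty}\frac1N\log\mathbb P(|Y_{N,\varepsilon}|>\delta)=-\infty.$$
In (L), let $m^\varepsilon(\nu)=(a+b\,\eta_\varepsilon*\nu)\nu$ and $P^\varepsilon(\nu)=(a+\frac b2\eta_\varepsilon*\nu)\nu$. Define $D^\varepsilon$ and $\Gamma^\varepsilon$ with these in place of $m$ and $P$. They are continuous in $\nu$. Introduce also the pair measure
$$\Pi^N=k_N(x-y)\,\rho_t^N(\mathrm dx)\,\rho^N_t(\mathrm dy)\,\mathrm dt.$$

**Corollary 4.4.** *For every $\lambda\ge1$,*
$$\mathbb E\exp\Big(\lambda N\int_{t_0}^{t_1}Q_N(\rho_t^N)\,\mathrm dt\Big)\le C_0^Ne^{C_\lambda N(t_1-t_0)}.\tag{11}$$
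*In (L), for $F\in C_c^\infty([0,T]\times\mathbb R^d)^d$ and $\Psi\in C_c([0,T]\times\mathbb R^{2d})$, the following are negligible:*
$$\int_0^T(D_N-D^\varepsilon)(\rho^N_t,F_t)\,\mathrm dt,\qquad\int\Psi\,\mathrm d\Pi^N-\int_0^T\!\!\int\Psi(t,x,x)\,m^\varepsilon(\rho^N_t)(\mathrm dx)\,\mathrm dt.$$

*Proof.* For $G=\kappa$ and $\psi\equiv1$ we have $R\ge Q_N-a_N-C\varepsilon^{-d}$. Proposition 4.3 with parameter $2\lambda$ and $\varepsilon=c/\lambda$ shows that $\lambda Q_N-C_\lambda$ is admissible. Lemma 2.1(a) gives (11).

For general $G$ and $\psi$, the functions $\pm2c\varepsilon^{-1}R-Q_N$ are admissible when $c$ is small. Averaging with $Q_N-C_1$ shows that $\pm c\varepsilon^{-1}R-C$ is admissible. Therefore
$$\mathbb P\Big(\Big|\int_0^TR\,\mathrm dt\Big|>\delta\Big)\le2e^{N(C-c\delta/\varepsilon)}.$$

In each double sum we now freeze the test functions at one of the two particles. In the last term of $D_N$, we first expand $F(x_i)-F(x_j)$ to first order around $x_j$. By (9), the errors are $o(1)\int_0^TQ_N\,\mathrm dt$, and these are negligible by (11).

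The diagonal terms give the contributions with coefficient $a$. The off-diagonal terms have the form treated above. For them, $G_N*\eta_\varepsilon\to b(\int G)\eta_\varepsilon$ uniformly as $N\to\infty$. The identities $\int\kappa=1$ and $\int z_l\partial_{l'}\kappa=-\delta_{ll'}$ give the coefficients $b$ and $b/2$. $\square$

### 4.2 Exponential tightness and the upper bound

**Lemma 4.5.** *The laws of $\rho^N$ are exponentially tight in $\mathcal C$.*

*Proof.* Let $L^\varphi_t=M_t^\varphi-\int_0^t\Gamma_N(\rho_r^N,\nabla\varphi_r)\,\mathrm dr$. Then $e^{NL^\varphi}$ is a positive supermartingale, so $\mathbb P(\sup_{t\ge t_0}(L_t^\varphi-L^\varphi_{t_0})>K)\le e^{-NK}$. By (10),
$$\tfrac12\langle V,\rho^N_t\rangle\le\tfrac12\langle V,\rho_0^N\rangle+L^{V/2}_t+C\int_0^T(1+Q_N)\,\mathrm dr.$$
Together with $\int e^{V/2}\mathrm d\mu<\infty$ and (11), this gives $\mathbb P(\sup_t\langle V,\rho_t^N\rangle>K)\le e^{N(C-cK)}$. The sets $\{\langle V,\cdot\rangle\le K\}$ are compact.

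For $\varphi\in C_c^\infty(\mathbb R^d)$, $\lambda\ge1$ and $t\in[t_0,t_0+\tau]$,
$$\pm\lambda\langle\varphi,\rho_t^N-\rho^N_{t_0}\rangle\le L_t^{\pm\lambda\varphi}-L_{t_0}^{\pm\lambda\varphi}+C\lambda^2\int_{t_0}^{t_0+\tau}(1+Q_N)\,\mathrm dr.$$
An increment larger than $\delta$ on this interval therefore has probability at most $(2+C_0^Ne^{C'_\lambda N\tau})e^{-N\lambda\delta/2}$. Choosing $\lambda$ large and then $\tau$ small makes the exponential rate arbitrarily large. A union bound over intervals and over a countable family of test functions, followed by the Arzelà–Ascoli theorem, completes the proof. $\square$

An exponentially tight sequence on a Polish space has a subsequence satisfying a large-deviation principle whose rate functional has compact sublevel sets [DZ, Lemma 4.1.23]. Fix any such subsequence, with rate functional $J$. It suffices to prove that $J=\mathcal J$.

**Lemma 4.6.** *We have $J\ge\mathcal J$, and*
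$$\frac14\int_0^TI(\rho_t)\,\mathrm dt\le J(\rho)+\log C_0.\tag{12}$$

*Proof.* Let $J(\rho)<\infty$. Suppose that $\mathbb Ee^{NY_N}\le e^{NK}$, that $Y^\varepsilon$ is continuous on $\mathcal C$, and that $Y_N-Y^\varepsilon(\rho^N)$ is negligible. The lower bound for the open set $\{Y^\varepsilon>Y^\varepsilon(\rho)-\delta\}$ and Markov's inequality then give
$$\limsup_{\varepsilon\to0}Y^\varepsilon(\rho)\le J(\rho)+K.\tag{13}$$
We use this three times.

First, in (L), inequality (9) gives $\iint k_N*\eta_\varepsilon(x-y)\,\nu(\mathrm dx)\nu(\mathrm dy)\le CQ_N(\nu)$. For fixed $\varepsilon$, the left side converges to $b\|\eta'_\varepsilon*\nu\|_2^2$ uniformly in $\nu$. By (11) and (13),
$$b\int_0^T\|\eta_\varepsilon'*\rho_t\|^2_2\,\mathrm dt\le C(1+J(\rho))$$
for every $\varepsilon$. So $\rho\in L^2_{t,x}$ if $b>0$. Consequently $D^\varepsilon\to D$ and $\Gamma^\varepsilon\to\Gamma$ along $\rho$ in $L^1(0,T)$.

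Second, apply Lemma 2.1(b). In (L), the choice $w_{\bar x}=k_N*(\rho^NF_t)$ shows that $(D_N-\Gamma_N)(\rho^N,F_t)$ is admissible. In (F), take $w_{\bar x}=k*F_t$. Lemma 2.1(a), Corollary 4.4, (13) and Lemma 3.1(b) now yield (12).

Third, for $f\in C_b(\mathbb R^d)$ take $Y_N=\langle f,\rho_0^N\rangle-\log\langle e^f,\mu\rangle+L_T^\varphi$, so that $\mathbb Ee^{NY_N}\le1$. Write $\Lambda(\varphi)$ for the left side of (6). By (13) and Lemma 3.1(a),
$$J(\rho)\ge\langle f,\rho_0\rangle-\log\langle e^f,\mu\rangle+\Lambda(\varphi)+\int_0^T\big[\langle Z_\rho,\mathcal T_\rho\nabla\varphi\rangle-\|\mathcal T_\rho\nabla\varphi\|^2\big]\mathrm dt.$$
The supremum over $f$ of the first two terms is $\mathrm{KL}(\rho_0|\mu)$. By the Riesz theorem, the supremum over $\varphi$ of the rest is $\mathcal I_{[0,T]}(\rho)$. $\square$

### 4.3 Tilting and the lower bound

**Lemma 4.7 (Girsanov transformation).** *Let $\mathrm{KL}(\nu|\mu)<\infty$. In (F), fix $u\in L^2(0,T;\mathsf H)$. In (L), fix $g\in C_c([0,T]\times\mathbb R^d)^d$ and $\delta,\varepsilon_0>0$, and let $u$ be the feedback control*
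$$u=\sigma(\rho)F[\rho],\qquad F[\rho]=\frac g{\delta+\sigma(\eta_{\varepsilon_0}*\rho)}.$$
*Then there is a solution $\rho$ with control $u$ and $\rho_0=\nu$ such that*
$$J(\rho)\le\mathrm{KL}(\nu|\mu)+\frac14\int_0^T\|u_t\|^2\,\mathrm dt<\infty.$$

*Proof.* Start the particles from $\nu^{\otimes N}$ and add the drift $u^N_t(X^i_t)$, where $u^N=u$ in (F) and $u^N=k_N*(\rho^NF[\rho^N])$ in (L). The vector $\bar u=(u^N(x_i))_i$ satisfies $\bar u\cdot\mathcal K^{-1}\bar u\le N\|u^N\|^2$, by the minimal norm property of kernel interpolation. For fixed $N$, the integral $\int_0^T\|u_t^N\|^2\mathrm dt$ is bounded. Girsanov's theorem thus defines a law $\tilde{\mathbb P}$ with
$$H_N:=\frac1N\mathrm{KL}(\tilde{\mathbb P}|\mathbb P)\le\mathrm{KL}(\nu|\mu)+\frac14\tilde{\mathbb E}\int_0^T\|u_t^N\|^2\,\mathrm dt.\tag{14}$$

In (L) we have $\|u^N\|^2=\Gamma_N(\rho^N,F[\rho^N])\le CQ_N$. Put $\mathcal Q=\int_0^TQ_N\,\mathrm dt$. The entropy inequality and (11) give, for all $\lambda\ge1$ and $K\ge0$,
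$$\lambda\,\tilde{\mathbb E}(\mathcal Q-K)_+\le H_N+\frac1N\log\big(1+e^{N(C_\lambda-\lambda K)}\big).$$
Taking $K=0$ and $\lambda$ large, and using (14), shows that $H_N$ is bounded. Taking $K$ large then shows that $\mathcal Q$ is uniformly integrable under $\tilde{\mathbb P}$. In (F), boundedness of $H_N$ is immediate.

It follows that events of $\mathbb P$-probability at most $e^{-KN}$ have $\tilde{\mathbb P}$-probability at most $C/K$. So $\rho^N$ is tight under $\tilde{\mathbb P}$, and negligible variables vanish in $\tilde{\mathbb P}$-probability. Pass to a subsequence along which $\rho^N$ has a limit law $\Xi$.

For bounded continuous $\Phi\le J$, the entropy inequality and Varadhan's lemma give $\int\Phi\,\mathrm d\Xi\le\liminf H_N$. By monotone approximation,
$$\int J\,\mathrm d\Xi\le\liminf_NH_N<\infty.\tag{15}$$
By (12), $\Xi$-almost every path has integrable Fisher information. It also starts at $\nu$.

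In (L), Corollary 4.4 shows that $(\rho^N,\int_0^TD_N\,\mathrm dt,\Pi^N)$ converges in law to
$$\Big(\rho,\ \int_0^TD\,\mathrm dt,\ m(\rho_t(x))\,\delta_x(\mathrm dy)\,\mathrm dx\,\mathrm dt\Big),$$
with the vague topology in the last component. The added drift in (3) and the cost in (14) are the $\Pi^N$-integrals of $\nabla\varphi(x)\cdot F[\rho^N](y)$ and $F[\rho^N](x)\cdot F[\rho^N](y)$. These integrands have fixed compact support and depend continuously on the path in the uniform norm. The two integrals therefore converge, jointly with the rest, to $\int\langle u,\mathcal T_\rho\nabla\varphi\rangle\,\mathrm dt$ and $\int\|u\|^2\mathrm dt$. In (F), all these terms are continuous functions of the path, up to $O(1/N)$.

The martingale under $\tilde{\mathbb P}$ has variance $O(1/N)$, so (6) holds $\Xi$-almost surely. By (14), (15) and uniform integrability, the claimed inequality holds on average over $\Xi$. It therefore holds for at least one solution. $\square$

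*Proof of Theorem 4.1.* It remains to show that $J(\rho)\le\mathcal J(\rho)$ whenever $\mathcal J(\rho)<\infty$. Let $u$ be the optimal control of $\rho$.

*Regime (F).* Take $\rho^n$ and $u^n$ from Proposition 3.5. By uniqueness, the path that Lemma 4.7 provides for $(\rho_0^n,u^n)$ is $\rho^n$. Lower semicontinuity of $J$ gives $J(\rho)\le\liminf J(\rho^n)\le\mathcal J(\rho)$.

*Regime (L).* Choose $g_n\in C_c$ with $g_n\to u$ in $L^2_{t,x}$, and $\varepsilon_n\to0$ such that $\omega_n:=n\|g_n\|_\infty\sqrt{\varepsilon_n}\to0$. Apply Lemma 4.7 with $\nu=\rho_0$ and parameters $(g_n,1/n,\varepsilon_n)$ to obtain $\rho^n$ and $u^n$. Put $\sigma_n=\sigma(\rho^n)$ and $\bar\sigma_n=\sigma(\eta_{\varepsilon_n}*\rho^n)$. By (4) and (12),
$$u^n=\frac{\bar\sigma_n}{1/n+\bar\sigma_n}\,g_n+e_n,\qquad\|e_n\|_{L^2_{t,x}}\le C\omega_n\big(1+J(\rho^n)\big)^{1/2}.$$
Insert this into the bound of Lemma 4.7 and absorb the finite term $J(\rho^n)$. We find that $e_n\to0$ and $\limsup J(\rho^n)\le\mathcal J(\rho)$. A subsequence therefore converges in $\mathcal C$ to some $\rho'$ with $J(\rho')\le\mathcal J(\rho)$.

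For fixed $\varepsilon$, we have $\eta_\varepsilon*\rho^n\to\eta_\varepsilon*\rho'$ in $L^1_{t,x}\cap L^2_{t,x}$. Together with (4), (5) and (12), this shows that $\sigma_n$ and $\bar\sigma_n$ converge to $\sigma(\rho')$ in $L^2_{t,x}$. Since $|\bar\sigma_n^2/(1/n+\bar\sigma_n)-\bar\sigma_n|\le1/n$, we obtain $\sigma_nu^n\to\sigma(\rho')u$ in $L^1_{\rm loc}$. The drift term $\int D(\rho^n,\nabla\varphi)\,\mathrm dt$ converges too, because $m=\sigma^2$ and $P(r)=\frac12(m(r)+ar)$.

Hence $\rho'$ is a solution with control $u$ and initial datum $\rho_0$. Proposition 3.3 gives $\rho'=\rho$. $\square$

## 5 From large deviations to energy dissipation

For a path with $\int_0^TI(\rho_t)\,\mathrm dt<\infty$, let $\mathcal A(\rho)$ be the minimum of $\int_0^T\|v_t\|^2\mathrm dt$ over all $v$ such that the left side of (6) equals $\int_0^T\langle v,\mathcal T_\rho\nabla\varphi\rangle\,\mathrm dt$ for every $\varphi$. In all other cases set $\mathcal A(\rho)=\infty$. This is the action $\int_0^T\|\partial_t\rho\|^2_{T_\rho M}\,\mathrm dt$.

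For fixed kernels, the next identity appears in [NR] under the hypothesis that the chain rule holds along the path. Here it holds for every path of finite initial entropy.

**Theorem 5.1.** *In both regimes, every $\rho\in\mathcal C$ with $\mathrm{KL}(\rho_0)<\infty$ satisfies*
$$\mathcal I_{[0,T]}(\rho)=\frac12\mathrm{KL}(\rho_T)-\frac12\mathrm{KL}(\rho_0)+\frac14\mathcal A(\rho)+\frac14\int_0^TI(\rho_t)\,\mathrm dt.$$

*Proof.* If one of the last two terms is infinite, so are both sides. Otherwise let $v$ attain $\mathcal A(\rho)$, and let $\mathsf P$ be the orthogonal projection of $L^2(0,T;\mathsf H)$ onto the closure of $\{\mathcal T_\rho\nabla\varphi\}$. The path $\rho$ has cost $\frac14\|v+\mathsf PZ_\rho\|^2$, and its time reversal has cost $\frac14\|v-\mathsf PZ_\rho\|^2$.

Take $\mu=\pi$. The law of $\rho^N$ is then invariant under time reversal, and so is its rate functional. This gives
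$$\mathrm{KL}(\rho_T)-\mathrm{KL}(\rho_0)=\langle v,\mathsf PZ_\rho\rangle.\tag{16}$$
The same argument on $[0,t]$ shows that $\mathrm{KL}(\rho_t)<\infty$ for all $t$.

It remains to prove $\mathsf PZ_\rho=Z_\rho$. Let $\nu$ have finite entropy and Fisher information, and let $\mathsf P_\nu$ project $\mathsf H$ onto the closure of $\{\mathcal T_\nu\nabla\varphi\}$. The constant path $\nu$ is a solution with control $\mathsf P_\nu Z_\nu$. By (12) with $C_0=1$, on any time horizon $S$,
$$\tfrac S4\|Z_\nu\|^2\le\mathrm{KL}(\nu)+\tfrac S4\|\mathsf P_\nu Z_\nu\|^2.$$
Letting $S\to\infty$ gives $\mathsf P_\nu Z_\nu=Z_\nu$. If $\mathsf Pq=0$, then $\mathsf P_{\rho_t}q_t=0$ for almost every $t$, and hence $q\perp Z_\rho$. Thus $\mathsf PZ_\rho=Z_\rho$. Expanding the square and using (16) proves the theorem. $\square$

**Corollary 5.2.** *The solution of (8) satisfies $\mathrm{KL}(\rho_t)+\int_0^tI(\rho_r)\,\mathrm dr=\mathrm{KL}(\mu)$. If $\pi$ satisfies the log-Sobolev inequality $2\lambda\,\mathrm{KL}(\nu)\le\int|\nabla\log(\nu/\pi)|^2\mathrm d\nu$, then $\mathrm{KL}(\rho_t)\le e^{-2a\lambda t}\,\mathrm{KL}(\mu)$.*

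*Proof.* Use (16) with $v=-Z_\rho$, and then Gronwall's lemma. $\square$

## 6 Long-time behaviour and the Fisher information

By the contraction principle, the ergodic average $\frac1T\int_0^T\rho_t^N\mathrm dt$ satisfies a large-deviation principle with rate functional
$$\bar{\mathcal J}_T(\nu)=\inf\Big\{\mathcal J(\rho):\ \frac1T\int_0^T\rho_t\,\mathrm dt=\nu\Big\}.$$

**Theorem 6.1.** *In (L), suppose that the density of $\mu$ is bounded away from zero on compact sets. As $T\to\infty$, the functionals $\frac1T\bar{\mathcal J}_T$ $\Gamma$-converge in the narrow topology to $\frac14I$. On its domain, this limit equals*
$$\frac a4\int\Big|\nabla\log\frac\nu\pi\Big|^2\nu\,\mathrm dx+\frac b4\int|\nabla\nu+\nu\nabla V|^2\,\mathrm dx.$$

*Proof.* Both integrals are suprema of continuous affine functionals of $\nu$. By (4), the constraint $m(\nu)\in L^1$ is preserved along narrowly convergent sequences with bounded $I$. So $I$ is convex and lower semicontinuous. By (12) and Jensen's inequality,
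$$\frac1T\bar{\mathcal J}_T\ge\frac14I-\frac{\log C_0}T,$$
which gives the lower bound.

Suppose next that $\nu$ has compact support and $I(\nu)<\infty$. Then $\nu\in W^{1,1}\subset L^{d/(d-1)}$, so $\mathrm{KL}(\nu|\mu)<\infty$. The constant path with control $Z_\nu$ gives $\bar{\mathcal J}_T(\nu)\le\mathrm{KL}(\nu|\mu)+\frac T4I(\nu)$.

For general $\nu$ with $I(\nu)<\infty$, let $\nu_R$ be the normalisation of $\chi_R^2\nu$. The product rule, $|\nabla\chi_R|\le C/R$ and $m(\nu)\in L^1$ give $I(\nu_R)\to I(\nu)$. A diagonal argument provides the recovery sequence. $\square$

**Example 6.2 (Comparing kernels).** If $\nabla\nu+\nu\nabla V\in L^2$, Plancherel's theorem shows that the Stein-Fisher information of $k_N$ converges to $b\|\nabla\nu+\nu\nabla V\|_2^2$.

Take $b_N=1$, and compare the widths $h_N=N^{-1/(2d)}$ and $h_N=N^{-1/d}$. Their Stein-Fisher informations have the same limit. The long-time rate for the second width is nevertheless larger, by $\kappa(0)/4$ times the classical Fisher information.

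Moreover, the profile enters Theorems 4.1 and 6.1 only through $a$ and $b$. At vanishing width, Gaussian and Laplace kernels with the same height and integral have identical large deviations.

## 7 Conclusion and outlook

The rate functional predicted in [NR] governs stochastic SVGD for fixed kernels, including the rough ones recommended there. Its local version remains correct while $Nh_N^d\to\infty$. At the interparticle distance, the diagonal of the noise covariance adds a Wasserstein term to the geometry. Below that distance, only this term survives.

The results concern the stochastic dynamics with independent initial positions, whereas the formal derivation in [NR] starts from deterministic ones. For rough kernels, our lower bound uses the freedom to change the initial law at small cost, and we do not know whether it holds for every deterministic initialisation. The proof also avoids uniqueness for the rough controlled equation, which we leave open.

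## Appendix A. Proof of Proposition 3.3

Let $\rho$ be a solution with control $u$. Then $\partial_t\rho+\nabla\cdot j=0$, where $j=\sigma(\rho)v\in L^1_{t,x}$ and $v=u-Z_\rho\in L^2_{t,x}$. For $M\ge1$ let $\beta(r)=M\log(1+r/M)$. Then $\beta'\sigma$ is bounded and $r|\beta''(r)|\le1$. Moreover, $r\beta''(r)\to0$ pointwise as $M\to\infty$.

*Step 1: renormalisation.* We claim that $z=\beta(\rho)$ solves, with initial datum $\beta(\rho_0)$,
$$\partial_tz+\nabla\cdot(\beta'(\rho)j)=S:=\beta''(\rho)\nabla\rho\cdot j.\tag{17}$$
Let a subscript $\varepsilon$ denote convolution with $\varepsilon^{-d}\zeta(\cdot/\varepsilon)$, where $\zeta$ is the probability density proportional to $e^{-\langle y\rangle}$. Then $\rho_\varepsilon>0$ and $|\nabla\rho_\varepsilon|\le\rho_\varepsilon/\varepsilon$. Equation (17) holds for $(\rho_\varepsilon,j_\varepsilon)$. Its left side and initial datum pass to the limit because $\rho$, $j$ and $\rho_0$ are integrable functions.

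The source converges almost everywhere along a subsequence, and its modulus is at most
$$\frac{|\nabla\rho_\varepsilon|}{\rho_\varepsilon}\Big(\sqrt a\,(\sqrt\rho\,|v|)_\varepsilon+\sqrt b\,(\rho|v|)_\varepsilon\Big).$$
By Cauchy–Schwarz, the first part is at most $(a|\nabla\rho|^2/\rho+|v|^2)_\varepsilon$. Comparing $(\rho|v|)_\varepsilon$ with $\rho_\varepsilon|v|_\varepsilon$, we bound the second part by
$$\sqrt b\,|\nabla\rho_\varepsilon|\,|v|_\varepsilon+\frac{\sqrt b}\varepsilon\iint\zeta(y)\zeta(y')\,|\rho(x-\varepsilon y)-\rho(x-\varepsilon y')|\,|v(x-\varepsilon y)|\,\mathrm dy\,\mathrm dy'.$$
This is at most
$$(b|\nabla\rho|^2+2|v|^2)_\varepsilon+b\int_0^1\!\!\iint\zeta(y)\zeta(y')|y-y'|^2\,|\nabla\rho|^2\big(x-\varepsilon(\tau y+(1-\tau)y')\big)\,\mathrm dy\,\mathrm dy'\,\mathrm d\tau.$$
By (4), each majorant is the convolution of a fixed $L^1_{t,x}$ function with a dilated finite measure, so it converges in $L^1_{t,x}$. Generalised dominated convergence proves (17).

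By (4) again, $z\in L^2_tH^1_x$ and $\beta'(\rho)j\in L^2_{t,x}$. Also
$$|S|\le\rho|\beta''(\rho)|\,\sqrt{a/\rho+b}\;|\nabla\rho|\,|v|,$$
so $\|S\|_{L^1_{t,x}}\to0$ as $M\to\infty$.

*Step 2: comparison of fluxes.* Let $\rho_1,\rho_2$ be solutions with the same control and initial datum. Write $w=z_1-z_2$, $\sigma_i=\sigma(\rho_i)$ and $\theta_i=\beta'(\rho_i)=e^{-z_i/M}$. The difference of the fluxes in (17) is $-(a+b\rho_1)\nabla w+\mathcal R$, where
$$\mathcal R=-b(\rho_1-\rho_2)\theta_2\nabla\rho_2-(\theta_1\sigma_1^2-\theta_2\sigma_2^2)\nabla V+(\theta_1\sigma_1-\theta_2\sigma_2)u.$$
On $\{|w|<\delta\}$ with $\delta\le1$, we have $\theta_2|\rho_1-\rho_2|\le2\delta$ and $|\theta_1-\theta_2|\le2\delta\theta_1$. By (5), also $\theta_2|\sigma_1-\sigma_2|\le C(\sqrt{a\delta}+\delta)$. Since $\theta_1\sigma_1$ is bounded, on this set
$$|\mathcal R|\le(\sqrt{a\delta}+\delta)B,\qquad B=C_M\big(b|\nabla\rho_2|+(\sigma_1+\sigma_2)|\nabla V|+|u|\big),$$
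and $B\in L^2_{t,x}$ by (4).

*Step 3: contraction.* Let $\phi_\delta$ be the convex function with $\phi_\delta(0)=0$ and $\phi_\delta'(r)=\max(-1,\min(r/\delta,1))$. Test the equation for $w$ with $\phi_\delta'(w)$. Spatial mollification justifies this, since $w\in L^2_tH^1_x$, the flux is in $L^2$, the source is in $L^1$, and $\phi_\delta'$ is bounded and Lipschitz. For almost every $t$,
$$\int\phi_\delta(w_t)\le\frac1\delta\int_0^t\!\!\int_{\{0<|w|<\delta\}}\Big(-a|\nabla w|^2+(\sqrt{a\delta}+\delta)B|\nabla w|\Big)+\|S_1\|_1+\|S_2\|_1.$$
By Young's inequality, the first term on the right is at most
$$\iint_{\{0<|w|<\delta\}}\big(\tfrac14B^2+B|\nabla w|\big),$$
which tends to zero with $\delta$. Hence $\|\beta(\rho_{1,t})-\beta(\rho_{2,t})\|_1\le\|S_1\|_1+\|S_2\|_1$. Letting $M\to\infty$ gives $\rho_{1,t}=\rho_{2,t}$ for almost every $t$, and for all $t$ by continuity. $\square$

## References

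[AH] D. R. Adams, L. I. Hedberg. *Function Spaces and Potential Theory.* Springer, 1996.

[AGS] L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures.* 2nd ed., Birkhäuser, 2008.

[BBG] S. Banerjee, K. Balasubramanian, P. Ghosal. Improved finite-particle convergence rates for Stein variational gradient descent. arXiv:2409.08469.

[BDM] A. Budhiraja, P. Dupuis, V. Maroulas. Large deviations for stochastic flows of diffeomorphisms. *Bernoulli* 16, 2010.

[BG] R. M. Blumenthal, R. K. Getoor. Some theorems on stable processes. *Trans. Amer. Math. Soc.* 95, 1960.

[BZ] T. Bagby, W. P. Ziemer. Pointwise differentiability and absolute continuity. *Trans. Amer. Math. Soc.* 191, 1974.

[CC] L. Caravenna, G. Crippa. A directional Lipschitz extension lemma, with applications to uniqueness and Lagrangianity for the continuity equation. *Comm. Partial Differential Equations* 46, 2021.

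[CCCF] L. Chizat, M. Colombo, R. Colombo, X. Fernández-Real. Quantitative local convergence of mean-field Stein variational gradient flow. arXiv:2605.09456.

[CDL] G. Crippa, C. De Lellis. Estimates and regularity results for the DiPerna–Lions flow. *J. Reine Angew. Math.* 616, 2008.

[CSW] J. A. Carrillo, J. Skrzeczkowski, J. Warnett. Stein variational gradient descent dynamics for highly concentrated kernels. arXiv:2605.03627.

[D] R. L. Dobrushin. Vlasov equations. *Funct. Anal. Appl.* 13, 1979.

[DG] D. A. Dawson, J. Gärtner. Large deviations from the McKean–Vlasov limit for weakly interacting diffusions. *Stochastics* 20, 1987.

[DNS] A. Duncan, N. Nüsken, L. Szpruch. On the geometry of Stein variational gradient descent. arXiv:1912.00894.

[DV] A. Donev, E. Vanden-Eijnden. Dynamic density functional theory with hydrodynamic interactions and fluctuations. arXiv:1403.3959.

[DZ] A. Dembo, O. Zeitouni. *Large Deviations Techniques and Applications.* 2nd ed., Springer, 1998.

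[FG] B. Fehrman, B. Gess. Non-equilibrium large deviations and parabolic-hyperbolic PDE with irregular drift. arXiv:1910.11860.

[FOT] M. Fukushima, Y. Oshima, M. Takeda. *Dirichlet Forms and Symmetric Markov Processes.* 2nd ed., De Gruyter, 2011.

[GH] B. Gess, D. Heydecker. The porous medium equation: large deviations and gradient flow with degenerate and unbounded diffusion. arXiv:2303.11289. See also: The porous medium equation: multiscale integrability in large deviations. arXiv:2602.09547.

[GR] V. Gallego, D. Ríos Insua. Stochastic gradient MCMC with repulsive forces. Preprint, 2018.

[KOV] C. Kipnis, S. Olla, S. R. S. Varadhan. Hydrodynamics and large deviation for simple exclusion processes. *Comm. Pure Appl. Math.* 42, 1989.

[LLN] J. Lu, Y. Lu, J. Nolen. Scaling limit of the Stein variational gradient descent: the mean field regime. arXiv:1805.04035.

[LW] Q. Liu, D. Wang. Stein variational gradient descent: a general purpose Bayesian inference algorithm. *NeurIPS*, 2016.

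[NR] N. Nüsken, D. R. M. Renger. Stein variational gradient descent: many-particle and long-time asymptotics. arXiv:2102.12956.

[O] F. Otto. $L^1$-contraction and uniqueness for quasilinear elliptic-parabolic equations. *J. Differential Equations* 131, 1996.

[S] S. Serfaty. Mean field limit for Coulomb-type flows (appendix with M. Duerinckx). *Duke Math. J.* 169, 2020.

[TdH] T. Teolis, M. V. de Hoop. Riesz-kernel Stein variational gradient descent: renormalized entropy and long-time particle limits. arXiv:2607.14527.
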